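# A short proof of convergence for Hessian game dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mertikopoulos and Sandholm (2018) showed that the Nash equilibrium of a strictly contractive population game is asymptotically stable under all Hessian game dynamics, and they determined its basin. We give a short, self-contained proof of this theorem. Stability and convergence are read off a single chain of two inequalities, which is the same for continuous and discontinuous dynamics and for interior and boundary equilibria. The proof uses no projections, no ω-limit sets and no general Lyapunov theorem. It also yields the asymptotic stability of evolutionarily stable states and an explicit stability estimate.

## 1. Introduction

Under Hessian game dynamics, a population weighs the payoff gained by moving against a quadratic cost, given by the Hessian of a convex function $h$. These dynamics come in two kinds. The *continuous* ones, such as the replicator dynamics, preserve the set of strategies in use. The *discontinuous* ones, such as the Euclidean projection dynamics, can reach the boundary of the simplex and leave it again.

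The main theorem of Mertikopoulos and Sandholm (2018, Theorem 7.3; henceforth MS, with the arXiv numbering) says that both kinds converge to the equilibrium $x^*$ of a strictly contractive game. The Bregman divergence $L=D_h(x^*,\cdot)$ serves as a Lyapunov function. To prove this, MS rewrite the dynamics as a Riemannian projection, differentiate $L$ on each face of the simplex, and then treat the two kinds separately. The continuous case uses an analysis of ω-limit points and a textbook Lyapunov theorem. The discontinuous case uses Moreau's decomposition and a convergence theorem for discontinuous systems (MS, Proposition C.1).

In this note, we measure closeness to equilibrium by the *payoff advantage* $u(x)=v(x)\cdot(x^*-x)$, where $v$ is the payoff field. The divergence may blow up at the boundary, but $u$ is Lipschitz on the whole simplex. Moreover, $L$ decreases at rate at least $u$. These two facts give

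$$
\frac{u(x(t))^2}{2C}\;\le\;\int_t^\infty u(x(\tau))\,d\tau\;\le\;L(x(0)) \tag{1.1}
$$

for a constant $C$. The middle term vanishes as $t\to\infty$, which is convergence. The last term vanishes as $x(0)\to x^*$, which is stability.

Section 2 sets up the model, Section 3 proves the two properties of $L$ that we need, and Section 4 proves the theorem. Beyond calculus, we use only the Picard–Lindelöf theorem and Gronwall's inequality.

**Related work.** The Lyapunov function and the formula for its derivative are those of MS. Earlier instances are due to Hofbauer et al. (1979) for the replicator dynamics, Lahkar and Sandholm (2008) for the projection dynamics, Harper (2011) for separable metrics, and Alvarez et al. (2004) for gradient flows. Hadikhanloo et al. (2021) prove a parallel convergence theorem for dual averaging, assuming strong convexity and a reciprocity condition. That process differs from the discontinuous Hessian dynamics at the boundary.

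Two devices are borrowed from elsewhere, and both are proved below. The first inequality in (1.1) is a quantitative form of the lemma of Barbălat (1959). For direct estimates of this type, see Tao (1997) and Farkas and Wegner (2016), whose Lemma 6 differentiates a power of the integrand as we do. Lemma 3.1 adapts the reflection argument of Pauwels (2023, Proposition 2), which builds on Tseng and Bertsekas (1991). The general principle that dissipation can replace a lower bound on a Lyapunov function is also known; see Mironchenko and Wirth (2018). Our contribution is to show that these devices suffice for the whole theorem of MS.

## 2. Population games and Hessian dynamics

**Notation.** Let $\mathcal A$ be a finite set of at least two strategies. We write $\mathcal K=\mathbb R_+^{\mathcal A}$ for the orthant and $\mathcal X=\{x\in\mathcal K:\mathbf 1\cdot x=1\}$ for the simplex. Their relative interiors are $\mathcal K^\circ$ and $\mathcal X^\circ$. The space $\mathbb R^{\operatorname{supp}(x)}$ consists of the vectors that vanish wherever $x$ does. The Euclidean norm is $|\cdot|$, and neighborhoods of states are relative to $\mathcal X$.

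### 2.1. Population games

A *population game* is a Lipschitz map $v\colon\mathcal X\to\mathbb R^{\mathcal A}$. A state $x^*$ is a *Nash equilibrium* if $v(x^*)\cdot(x-x^*)\le0$ for all $x\in\mathcal X$. The game is *strictly contractive* if $(v(x')-v(x))\cdot(x'-x)<0$ whenever $x'\ne x$.

Given a state $x^*$, define the Lipschitz function

$$
u(x)=v(x)\cdot(x^*-x).
$$

If $x^*$ is a Nash equilibrium of a strictly contractive game, then

$$
u(x)>v(x^*)\cdot(x^*-x)\ge0\qquad\text{for all }x\ne x^*. \tag{2.1}
$$

In particular, there is no other equilibrium. In a general game, $x^*$ is *evolutionarily stable* if $u(x)>0$ for all $x\neq x^*$ near $x^*$.

### 2.2. Hessian dynamics

Let $h\colon\mathcal K\to\mathbb R$ be continuous, and $C^3$ on the relative interior of each face of $\mathcal K$. Assume that $g=\operatorname{Hess}h$ is positive definite on $\mathcal K^\circ$, so that $h$ is convex on $\mathcal K$. Assume also that $g^{-1}$ has a $C^1$ extension $g^\sharp$ to $\mathcal K$, of one of two types:

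- **Continuous case:** $\operatorname{im}g^\sharp(x)=\mathbb R^{\operatorname{supp}(x)}$ for all $x$.
- **Discontinuous case:** $\operatorname{im}g^\sharp(x)=\mathbb R^{\mathcal A}$ for all $x$.

In the second case, $\operatorname{Hess}h$ has the continuous extension $g=(g^\sharp)^{-1}$ to the convex set $\mathcal K$, so $h$ is $C^2$ up to the boundary. MS further require $h$ to be steep in the first case and nonsteep in the second. We will not need these assumptions.

The metric at $x$ is the scalar product on $\operatorname{im}g^\sharp(x)$ given by

$$
\langle g^\sharp(x)y,z\rangle_x=y\cdot z\qquad\text{for }y\in\mathbb R^{\mathcal A},\ z\in\operatorname{im}g^\sharp(x). \tag{2.2}
$$

Its matrix is $g(x)$ whenever $g^\sharp(x)$ is invertible. The admissible directions at $x\in\mathcal X$ form the closed convex cone

$$
\operatorname{Adm}(x)=\{z\in\operatorname{im}g^\sharp(x):\ \mathbf 1\cdot z=0,\ \text{and } z_\alpha\ge0\text{ if }x_\alpha=0\},
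$$

and the *Hessian dynamics* are

$$
\dot x=V(x),\qquad V(x)=\operatorname*{arg\,max}_{z\in\operatorname{Adm}(x)}\Big[v(x)\cdot z-\tfrac12\|z\|_x^2\Big]. \tag{HD}
$$

A *solution* is a locally absolutely continuous curve $x\colon[0,\infty)\to\mathcal X$ that satisfies (HD) almost everywhere. A state $x^*$ is *Lyapunov stable* if, for each neighborhood $U$ of $x^*$, all solutions starting close enough to $x^*$ stay in $U$. It is *asymptotically stable* if, in addition, all solutions starting near $x^*$ converge to it.

Our results apply to every solution, so we need no well-posedness theory in the discontinuous case. We use only the following routine facts.

**Lemma 2.1.** *The field $V$ is bounded. In the continuous case, each initial state has a unique solution. This solution has constant support and depends continuously on the initial state, uniformly on bounded time intervals.*

*Proof.* Let $\lambda$ bound the eigenvalues of $g^\sharp$ on $\mathcal X$. Comparison with $z=0$ in (HD) gives $|V|^2\le\lambda\|V\|_x^2\le2\lambda|v||V|$, so $V$ is bounded.

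In the continuous case, put

$$
w=g^\sharp(x)\big(v(x)-\mu\mathbf 1\big),\qquad \mu=\frac{\mathbf 1\cdot g^\sharp(x)v(x)}{\mathbf 1\cdot g^\sharp(x)\mathbf 1}.
$$

The denominator is positive because $g^\sharp(x)$ is positive semidefinite and $\mathbf 1$ is not orthogonal to its image. The vector $w$ is admissible, and by (2.2) the objective in (HD) equals $\frac12\|w\|_x^2-\frac12\|z-w\|_x^2$. Hence $V(x)=w$, so $V$ is Lipschitz and tangent to every face.

It follows that $|V_\alpha(x)|\le cx_\alpha$ for some constant $c$, and therefore $e^{-ct}x_\alpha(0)\le x_\alpha(t)\le e^{ct}x_\alpha(0)$. Thus supports are constant, and the Picard–Lindelöf solution within the face of $x(0)$ exists for all time. Gronwall's inequality gives uniqueness and continuous dependence. ∎

## 3. The Bregman divergence

Fix any $x^*\in\mathcal X$. Writing $h'(x;z)$ for the one-sided directional derivative, set

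$$
L(x)=D_h(x^*,x)=h(x^*)-h(x)-h'(x;x^*-x)
$$

and

$$
\mathcal D(x^*)=\{x\in\mathcal X:\operatorname{supp}(x^*)\subseteq\operatorname{supp}(x)\}.
$$

Then $L(x^*)=0$, and $\mathcal D(x^*)$ is an open neighborhood of $x^*$. The first property of $L$ comes from trapping a derivative between two chord slopes.

**Lemma 3.1.** *The function $L$ is nonnegative on $\mathcal X$, and finite and continuous on $\mathcal D(x^*)$.*

*Proof.* For $s\ne0$ with $x+s(x^*-x)\in\mathcal X$, let

$$
L_s(x)=h(x^*)-h(x)-\frac{h(x+s(x^*-x))-h(x)}{s}.
$$

Chord slopes of a convex function are nondecreasing. So, wherever the terms are defined,

$$
0=L_1\le L_s\le L\le L_{-s}\qquad\text{for }0<s\le1. \tag{3.1}
$$

Let $y\in\mathcal D(x^*)$. For small $s>0$, both $L_s$ and $L_{-s}$ are defined and continuous near $y$. Indeed, the coordinate $(1+s)x_\alpha-sx^*_\alpha$ is nonnegative if $x^*_\alpha=0$, and it is positive for $x$ near $y$ otherwise. As $s\to0$, both $L_s(y)$ and $L_{-s}(y)$ tend to $L(y)$, because $h$ is differentiable at $y$ along $x^*-y\in\mathbb R^{\operatorname{supp}(y)}$. By (3.1), $L$ is finite and continuous at $y$. ∎

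The second property is the first-order condition for (HD), tested in the direction of $x^*$. To state it, let

$$
\mathcal D=\begin{cases}\mathcal D(x^*)&\text{in the continuous case,}\\ \mathcal X&\text{in the discontinuous case.}\end{cases}
$$

In both cases $L$ is finite on $\mathcal D$, and solutions that start in $\mathcal D$ stay there.

**Lemma 3.2.** *Every solution with $x(0)\in\mathcal D$ satisfies*

$$
L(x(t))+\int_0^t u(x(\tau))\,d\tau\le L(x(0))\qquad\text{for all }t\ge0. \tag{3.2}
$$

*Proof.* Consider first the states at which $g^\sharp(x)$ is invertible. These make up $\mathcal X$ in the discontinuous case and $\mathcal X^\circ$ in the continuous case. There, $L(x)=h(x^*)-h(x)-\nabla h(x)\cdot(x^*-x)$ is $C^1$, with gradient $g(x)(x-x^*)$.

At such a state $x^*-x$ is admissible, and hence so is $V(x)+s(x^*-x)$ for all $s\ge0$. The objective in (HD) has nonpositive derivative along this ray at $s=0$, which reads

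$$
0\ge v(x)\cdot(x^*-x)-\langle V(x),x^*-x\rangle_x=u(x)+\nabla L(x)\cdot V(x).
$$

Integration gives (3.2) for all solutions in the discontinuous case, and for all interior solutions in the continuous case.

Any remaining solution is a uniform limit on $[0,t]$ of interior ones, by Lemma 2.1. Its endpoints lie in $\mathcal D(x^*)$, where $L$ is continuous, so (3.2) passes to the limit. ∎

## 4. Convergence and stability

### 4.1. Contractive games

**Theorem 4.1** (MS, Theorem 7.3). *Let $x^*$ be the Nash equilibrium of a strictly contractive game.*

*(i) Under continuous Hessian dynamics, $D_h(x^*,\cdot)$ is a strict decreasing Lyapunov function on $\mathcal D(x^*)$. The state $x^*$ is asymptotically stable, and its basin is $\mathcal D(x^*)$.*

*(ii) Under discontinuous Hessian dynamics, $D_h(x^*,\cdot)$ is a strict decreasing Lyapunov function on all of $\mathcal X$. The state $x^*$ is globally asymptotically stable.*

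*Proof.* The Nash condition gives $v(x^*)\cdot z\le0$ on $\operatorname{Adm}(x^*)$, so $V(x^*)=0$. By (2.1) and (3.2), $L$ decreases along solutions in $\mathcal D$ at rate at least $u$, which is positive except at $x^*$. This proves the Lyapunov assertions.

Take a solution with $x(0)\in\mathcal D$, and put $\varphi(t)=u(x(t))\ge0$. Since $u$ is Lipschitz and $V$ is bounded, $\varphi$ is Lipschitz, with a constant $C>0$ that does not depend on the solution. Hence $|(\varphi^2)'|\le2C\varphi$ almost everywhere, and

$$
|\varphi(T)^2-\varphi(t)^2|\le2C\int_t^T\varphi\qquad\text{for }0\le t\le T. \tag{4.1}
$$

Because $L\ge0$, (3.2) gives $\int_0^\infty\varphi\le L(x(0))<\infty$. We may therefore let $T\to\infty$ along a sequence on which $\varphi(T)\to0$. This yields

$$
\frac{u(x(t))^2}{2C}\le\int_t^\infty\varphi\le L(x(0)). \tag{4.2}
$$

By (2.1) and compactness, every neighborhood of $x^*$ contains a set $\{u<\varepsilon\}$ with $\varepsilon>0$. The middle term of (4.2) tends to $0$ as $t\to\infty$, so $x(t)\to x^*$. The last term tends to $0$ as $x(0)\to x^*$ by Lemma 3.1, so $x^*$ is Lyapunov stable.

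Finally, in the continuous case, a solution starting outside $\mathcal D(x^*)$ has $x_\alpha(t)\equiv0$ for some $\alpha\in\operatorname{supp}(x^*)$. It cannot converge to $x^*$, so the basin is exactly $\mathcal D(x^*)$. ∎

*Remark 4.1.* The stability estimate is explicit. If $x(0)\ge x^*/2$ componentwise, then (4.2) and the case $s=1$ of (3.1) give

$$
\sup_{t\ge0}u(x(t))^2\le2C\,\big[h(x^*)-2h(x(0))+h(2x(0)-x^*)\big].
$$

The bracket contains no derivatives of $h$, so it is small near $x^*$ however steep $h$ may be there.

*Remark 4.2.* The divergence was differentiated only where $g^\sharp$ is invertible, and its only lower bound in the proof was $L\ge0$. Thus, in the continuous case, we never had to identify the extended metric on a face with the Hessian of $h$ on that face, or to check that $h$ is strictly convex there.

### 4.2. Evolutionarily stable states

The same estimates prove the local counterpart of Theorem 4.1.

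**Theorem 4.2** (MS, Theorem 7.4). *Every evolutionarily stable state $x^*$ is asymptotically stable under* (HD).

*Proof.* Take any small $r>0$ such that $u>0$ on $B\setminus\{x^*\}$, where $B=\{x\in\mathcal X:|x-x^*|\le r\}$. Let $m>0$ be the minimum of $u$ on the sphere $\{x\in\mathcal X:|x-x^*|=r\}$. By Lemma 3.1, every $x(0)$ close enough to $x^*$ lies in $\mathcal D$, is strictly inside this sphere, and satisfies $u(x(0))^2+2CL(x(0))<m^2$.

Suppose that a solution from such a state first reaches the sphere at time $T$. Then $\varphi(t)=u(x(t))$ is nonnegative on $[0,T]$, so (4.1) and (3.2) give

$$
m^2\le\varphi(T)^2\le\varphi(0)^2+2CL(x(0))<m^2,
$$

which is impossible. The solution therefore stays in $B$, and this proves Lyapunov stability. In particular $\varphi\ge0$ for all time, so (4.2) holds and $u(x(t))\to0$. Since $x^*$ is the only zero of $u$ in the compact set $B$, we get $x(t)\to x^*$. ∎
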